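# A well-posed differential equation on which the Galerkin-like method fails for every basis and every initial condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Galerkin-like method solves differential inclusions in Hilbert spaces under a compactness or a monotonicity hypothesis. We show that these hypotheses cannot be replaced by well-posedness, even if the basis is chosen with full knowledge of the problem. For every infinite-dimensional separable real Hilbert space and every $\varepsilon>0$, we construct a bounded, continuous, time-dependent vector field whose flow is $(1+\varepsilon)$-bi-Lipschitz. Nevertheless, for every orthonormal basis and every initial state, no subsequence of the Galerkin-like or classical Galerkin approximations converges to the solution, even weakly. Every solution returns to its initial state at time $1$, whereas every approximation of sufficiently high order moves by at least $1$ in a fixed direction. No such example exists for $\varepsilon=0$.

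## 1. Introduction

Projection onto finite-dimensional subspaces is a standard way of constructing solutions of evolution problems. The projected problems are usually easy to solve, and the difficulty lies in the passage to the limit. This paper asks whether that passage can always be made, for a suitable basis, when the original problem is well posed.

Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space, and consider
$$
\dot x(t)=F(t,x(t)),\qquad x(0)=x_0. \tag{1}
$$
Given an orthonormal basis $(e_n)_n$, let $P_n$ be the orthogonal projection onto $\operatorname{span}\{e_1,\dots,e_n\}$. The *Galerkin-like method* of Jourani and Vilches [9] replaces (1) by
$$
\dot x_n(t)=F(t,P_nx_n(t)),\qquad x_n(0)=P_nx_0. \tag{2}
$$
The curve $y_n:=P_nx_n$ then solves the classical Galerkin equation $\dot y_n=P_nF(t,y_n)$.

Pérez-Aros, Torres-Valdebenito and Vilches [13] developed the method for set-valued right-hand sides with a Volterra term. Their Approximation Principle [13, Theorem 4.1] gives solutions of (2), in particular when $F$ is bounded and continuous. Their Compactness Principle [13, Theorem 4.2] produces a solution of (1) when $(P_nx_n(t))_n$ is relatively compact for each $t$. They then obtain existence under a measure-of-noncompactness condition or a one-sided Lipschitz condition [13, Theorems 4.3 and 4.4]. Later work on Volterra sweeping processes uses hypotheses of the same two kinds [7, 8]. For Galerkin approximations under one-sided or local Lipschitz conditions, see also [2, 3].

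Some hypothesis is needed, because Peano's theorem fails in infinite dimensions [4, 5, 6, 15]. In those examples, however, there is no solution to approximate, so they say nothing against the method. Particular schemes are also known to fail on well-posed problems. The Fourier method for the inviscid Burgers equation is one case [14], and [1] characterizes the linear stationary problems for which all Galerkin schemes converge. Such results leave open the possibility that a better basis restores convergence.

Our main result, Theorem 5.1, rules this out. For every $\varepsilon>0$, it provides a bounded continuous map $F\colon[0,1]\times\mathcal H\to\mathcal H$ for which every Cauchy problem has a unique solution, and any two solutions satisfy
$$
\|x(t)-\tilde x(t)\|\le(1+\varepsilon)\|x(t')-\tilde x(t')\|\qquad\text{for all }t,t'\in[0,1]. \tag{3}
$$
Yet there is a unit vector $f_0$ such that, for every orthonormal basis, every $x_0$ and every choice of solutions of (2),
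$$
\liminf_{n\to\infty}\,\langle f_0,x_n(t)-x(t)\rangle\ge t^2\qquad\text{for }t=1,\tfrac12,\tfrac14,\dots
$$
Consequently, the hypothesis of the Compactness Principle fails along every subsequence and on every interval $[0,T]$ (Corollary 5.1). To our knowledge, no well-posed equation with this property was known. The example is single-valued and has no memory term, so it satisfies the standing assumptions of [13]. The constant in (3) cannot be lowered to $1$, since then the method converges for every basis (Proposition 5.1).

The field has to be fixed before the projection $P$, so the projected trajectory itself must locate the directions on which $P$ begins to differ from the identity. We arrange this in three steps.

First, fast oscillations with no net effect on exact solutions give projected solutions a drift proportional to $\langle(I-P)u,u\rangle$, for a prescribed test vector $u$. Drift created by oscillation is a classical averaging effect; see [11].

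Second, a scalar mechanism runs through a list of tests and stops near the first successful one. Searching through a list until the dynamics ends the search is an idea familiar from adaptive stabilization [12].

Third, the selected test amplifies a far tail of the state from an arbitrarily small size to a fixed one. Amplification of remote coordinates goes back to Dieudonné's example [4].

Section 2 fixes the notation. Section 3 contains the averaging and selection lemmas, and Section 4 combines them into one amplification step. Section 5 proves the main theorem and the complementary convergence result.

## 2. Mathematical preliminaries

We fix a reference orthonormal basis $(f_i)_{i\ge0}$ of $\mathcal H$, unrelated to the basis used in (2). For $a\ge1$ and $b\le\infty$, let $\mathcal H_{[a,b]}$ be the closed span of $\{f_i: a\le i\le b\}$, and let $x_{[a,b]}$ be the orthogonal projection of $x$ onto it. Thus $x_{[a,b]}=0$ if $a>b$. We write
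$$
\tau_b(x):=\|x_{[b,\infty]}\|.
$$
The symbol $D$ denotes the Fréchet derivative in the state variable, and *smooth* means $C^\infty$.

### 2.1. Elements of operator theory

A *filter* is a compact self-adjoint operator $P$ on $\mathcal H$ with $0\le P\le I$. Orthogonal projections of finite rank are filters. We always write $Q:=I-P$. Since $Q\ge0$,
$$
\langle Qx,y\rangle^2\le\langle Qx,x\rangle\langle Qy,y\rangle. \tag{4}
$$

**Definition 2.1.** A filter is *admissible* if $\langle Qf_0,f_0\rangle\le\frac1{100}$ and $\langle Qf_1,f_1\rangle\le\frac1{100}$.

For every orthonormal basis, $P_n$ is admissible when $n$ is large. An admissible filter satisfies
$$
\kappa:=\langle Pf_0,f_0\rangle\in[0.99,1],\qquad\|Qf_0\|\le\tfrac1{10}. \tag{5}
$$
For such a filter, put
$$
q_b:=\max\{\langle Qu,u\rangle: u\in\mathcal H_{[1,b]},\ \|u\|=1\}.
$$
This sequence is nondecreasing, $q_1\le\frac1{100}$, and $q_b\to1$ because $P$ is compact. For $s\in[\frac1{100},\frac1{50}]$ we may therefore define
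$$
b(s):=\max\{b\ge1:q_b\le s\},\qquad j:=b(\tfrac1{100}),\qquad V_s(x):=\|x_{[j,b(s)]}\|. \tag{6}
$$
The objects in (5) and (6) depend on $P$. None of the vector fields constructed below does.

### 2.2. Elements of differential equations

**Definition 2.2.** Let $J$ be a compact interval and $0<\eta<1$. A continuous map $F\colon J\times\mathcal H\to\mathcal H$ is *$\eta$-rectified* by a continuous map $\Lambda\colon J\times\mathcal H\to\mathcal H$ if:

1. $\Lambda(t,\cdot)-I$ is $\eta$-Lipschitz for every $t\in J$;
2. for some countable closed set $Z\subset J$, the map $\Lambda$ is $C^1$ on $(J\setminus Z)\times\mathcal H$ and satisfies $\partial_t\Lambda+D\Lambda\,F=0$ there.

**Lemma 2.1.** *In this situation, the solutions of $\dot x=F(t,x)$ on any subinterval of $J$ are exactly the curves along which $\Lambda$ is constant. In particular, every Cauchy problem has a unique solution, it is defined on $J$, and any two solutions satisfy*
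$$
\|x(t)-\tilde x(t)\|\le\frac{1+\eta}{1-\eta}\,\|x(t')-\tilde x(t')\|\qquad\text{for all }t,t'\in J.
$$

*Proof.* Each $\Lambda(t,\cdot)$ is bijective by the contraction principle, and it multiplies distances by factors in $[1-\eta,1+\eta]$.

If $x$ is a solution, then $\Lambda(t,x(t))$ is continuous and has derivative zero outside a countable set. Hence it is constant.

Conversely, define $x(t)$ by $\Lambda(t,x(t))=c$. Then
$$
(1-\eta)\|x(t)-x(t')\|\le\|\Lambda(t',x(t'))-\Lambda(t,x(t'))\|,
$$
so $x$ is continuous. By the implicit function theorem, $\dot x=F(t,x)$ outside $Z$. Since $Z$ is countable and $F(\cdot,x(\cdot))$ is continuous, the equation holds everywhere. ∎

**Definition 2.3.** Let $0<\eta\le\frac12$. An *$\eta$-wave* on $[0,T]$ is a smooth map $h\colon[0,T]\times\mathcal H\to\mathcal H$ with
$$
h(0,\cdot)=h(T,\cdot)=0,\qquad\|h\|\le\eta,\qquad\|Dh\|\le\eta.
$$
For $s\in[0,1]$, its associated field is
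$$
F_{h,s}:=(I-Dh)^{-1}(\partial_th-sf_0). \tag{7}
$$

The field $F_{h,s}$ is smooth, and it is $\eta$-rectified by $\Lambda(t,x)=x-h(t,x)+stf_0$. Thus all its solutions satisfy $x(T)=x(0)-sTf_0$.

## 3. Technical assumptions and technical lemmas

We use the following assumption on a sequence of amplitudes.

$(\mathcal H^A)$ The functions $A_k\colon[0,T]\times\mathcal H\to[0,2]$, $k\ge1$, satisfy:

- (a) each $A_k$ is smooth, has bounded first derivative, and vanishes for $t\in\{0,T\}$;
- (b) the family $(\operatorname{supp}A_k)_k$ is locally finite;
- (c) each $\operatorname{supp}A_k$ is at positive distance from $\bigcup_{i\ne k}\operatorname{supp}A_i$.

The first lemma produces a drift that acts only on filtered trajectories.

**Lemma 3.1 (Averaging).** *There is an absolute constant $C$ with the following property. Assume $(\mathcal H^A)$, and let $s\in[0,1]$ and $0<\eta\le\frac12$. Let $u_k,w_k\in\mathcal H$ satisfy $\|u_k\|=1$ and $\|w_k\|\le2$.*

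*Then there is an $\eta$-wave $h$ on $[0,T]$ with $\|F_{h,s}\|\le C/\eta$ such that, for every filter $P$ and every solution $y$ of $\dot y=PF_{h,s}(t,y)$ on $[0,T]$, some $C^1$ curve $z$ satisfies $z(0)=y(0)$, $z(T)=y(T)$ and*
$$
\Big\|\dot z(t)-P\Big(-sf_0+\sum_kA_k(t,z(t))^2\langle Qu_k,u_k\rangle w_k\Big)\Big\|\le\eta\qquad\text{on }[0,T]. \tag{8}
$$

*Proof.* Let $\delta>0$ be small. All constants in $O(\cdot)$ are absolute. Let $M_k\ge1$ bound the first derivative of $A_k$, let $\Delta_k\in\,]0,1]$ be a lower bound for the distance in $(\mathcal H^A)$(c), and set $\lambda_k:=\delta\Delta_k/M_k$.

Fix $k$ and omit it from the notation. Define
$$
(n_1,\ell_1):=(w+u,\,u),\qquad(n_2,\ell_2):=(w-u,\,-u),\qquad(n_3,\ell_3):=(u,\,-2w).
$$
For every self-adjoint $Q$, expansion gives
$$
\frac12\sum_{i=1}^3\langle\ell_i,Qn_i\rangle n_i=\langle u,Qu\rangle w+\langle u,Qw\rangle u-\langle w,Qu\rangle u=\langle Qu,u\rangle w. \tag{9}
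$$
Put
$$
\theta_i(t,x):=\frac i\lambda\Big(\langle\ell_i,x\rangle+\frac t{\delta^2}\Big),\qquad h_k:=\lambda\delta A\sum_{i=1}^3\frac{\sin\theta_i}{i}\,n_i,
$$
and let $h:=\sum_kh_k$. By $(\mathcal H^A)$, this map is smooth and vanishes for $t\in\{0,T\}$. On $\operatorname{supp}A_k$ we have $h=O(\lambda\delta)$ and
$$
\partial_th=\frac A\delta\sum_i\cos\theta_i\,n_i+O(\delta^2),\qquad Dh=\delta A\sum_i\cos\theta_i\,\langle\ell_i,\cdot\rangle n_i+O(\delta^2). \tag{10}
$$
For small $\delta$, the field $F:=F_{h,s}$ is therefore well defined and $F=O(1/\delta)$. Moreover, (7) gives
$$
F=\partial_th-sf_0+Dh\,F=\partial_th+O(1). \tag{11}
$$

Let $\dot y=PF(t,y)$. From (11),
$$
\frac{d}{dt}\big[y-Ph(t,y)\big]=P(-sf_0+Dh\,QF)=P(-sf_0+Dh\,Q\,\partial_th)+O(\delta). \tag{12}
$$
By (9), (10) and the product formula for cosines, on $\operatorname{supp}A_k$ we have
$$
Dh\,Q\,\partial_th=A^2\langle Qu,u\rangle w+A^2\sum_\phi\cos\phi\;c_\phi+O(\delta). \tag{13}
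$$
Here $\phi$ runs over the nine phases $2\theta_i$ and $\theta_i\pm\theta_l$ with $i>l$, and the $c_\phi=O(1)$ are constant vectors depending on $k$ and $P$. Each phase has the form
$$
\phi=\lambda^{-1}\big(\langle\ell_\phi,x\rangle+N_\phi t/\delta^2\big),\qquad\ell_\phi=O(1),\quad1\le N_\phi\le6.
$$

To remove the oscillating terms, define
$$
\tilde h_k:=\lambda\delta^2A^2\sum_\phi\frac{\sin\phi}{N_\phi}\,c_\phi,\qquad\tilde h:=\sum_k\tilde h_k.
$$
Since $\dot y=O(1/\delta)$ and $\lambda M\le\delta$,
$$
\frac d{dt}\tilde h_k(t,y)=A^2\sum_\phi\cos\phi\;c_\phi+O(\delta).
$$
Set $z:=y-P(h+\tilde h)(t,y)$. This curve has the same endpoints as $y$, and (12) and (13) give
$$
\dot z=P\Big(-sf_0+\sum_kA_k(t,y)^2\langle Qu_k,u_k\rangle w_k\Big)+O(\delta).
$$

It remains to replace $y$ by $z$ in the amplitudes. If $(t,y)$ lies in no support, then $z=y$. If $(t,y)\in\operatorname{supp}A_k$, then $\|z-y\|=O(\lambda_k\delta)$, which is less than $\Delta_k$ for small $\delta$. Hence $(t,z)$ lies in no other support, and $A_k(t,z)=A_k(t,y)+O(\delta)$. Taking $\delta$ to be a sufficiently small absolute multiple of $\eta$ proves all assertions. ∎

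The second lemma concerns a scalar quantity $p$ that decreases unless one of countably many gates holds it. The gates can be arranged so that, if gate $K$ is able to hold $p$, then $p$ spends almost all its time in gates of index at most $K$. The arrangement does not depend on $K$.

**Lemma 3.2 (Selection).** *Let $T,\mu>0$ and $0<\eta<1$. There exist pairwise disjoint closed sets $S_k\subset\mathbb R$ and smooth functions $\chi_k\colon\mathbb R\to[0,1]$ and $\gamma_k\colon[0,T]\to[0,1]$, $k\ge1$, with the following properties. Each $\chi_k$ is periodic, its support is at positive distance from $\mathbb R\setminus S_k$, and $\gamma_k(0)=\gamma_k(T)=0$.*

*Moreover, let $0<T'\le T$ and $K\ge1$, and let $p\in C^1([0,T'])$ satisfy $|\dot p|\le3$ and*

- *(a) $\dot p(t)\le-\mu$ whenever $\gamma_k(t)\chi_k(p(t))=0$ for all $k$;*
- *(b) $\dot p(t)>0$ whenever $\gamma_K(t)\chi_K(p(t))=1$.*

*Then $|p(t)-p(0)|\le\eta$ on $[0,T']$, and the set $\{t:p(t)\notin S_1\cup\dots\cup S_K\}$ has measure at most $\eta$.*

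*Proof.* Put $\sigma:=\eta/10$. Choose $\gamma_1$ vanishing at $0$ and $T$ and equal to $1$ on an interval whose complement in $[0,T]$ has measure at most $\sigma/2$.

Suppose that $\gamma_k$ has been defined and equals $1$ on a union $O_k$ of $N_k\ge1$ intervals. Choose a smooth $\psi_k\colon[0,T]\to[0,1]$ and a number $l_k>0$ such that:

- $\psi_k=1$ outside finitely many intervals of total length at most $2^{-k-1}\sigma$;
- every subinterval of $[0,T]$ of length $\sigma/N_k$ contains an interval of length $l_k$ on which $\psi_k=0$.

It suffices to let $\psi_k$ vanish near the points of a fine finite grid. Set $\gamma_{k+1}:=\gamma_k\psi_k$, and obtain $O_{k+1}$ from $O_k$ by removing the exceptional intervals. Then $[0,T]\setminus O_k$ has measure at most $\sigma$ for every $k$.

Next we define the sets $S_k$ inductively. Write $U_k:=S_1\cup\dots\cup S_k$ and $U_0:=\emptyset$. Take for $S_k$ a $1$-periodic, locally finite union of disjoint nondegenerate compact intervals such that:

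- $S_k$ is disjoint from $U_{k-1}$ and meets every component of $\mathbb R\setminus U_{k-1}$;
- every component of $\mathbb R\setminus U_k$ has length less than $\mu l_k$;
- $S_k\cap[0,1]$ has measure at most $2^{-k}\sigma$.

Such a set is obtained by slightly thickening finitely many points per period. Let $\chi_k$ be $1$-periodic, supported in the interior of $S_k$, and equal to $1$ at the midpoint of each interval of $S_k$.

Now let $p$ and $K$ be as in the statement. We call the components of $\mathbb R\setminus U_K$ *gaps*.

*Claim 1:* The gaps are visited in decreasing order, each during a single time interval of length at most $\sigma/N_K$.

*Proof of Claim 1:* All $\chi_k$ vanish at the endpoints of a gap. By (a), $p$ crosses these points only downwards, which gives the order and the single visit. A visit longer than $\sigma/N_K$ would contain an interval of length $l_K$ on which $\gamma_k=0$ for all $k>K$. On that interval also $\chi_k(p)=0$ for $k\le K$. By (a), $p$ would decrease by at least $\mu l_K$, which exceeds the length of the gap. □

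*Claim 2:* During each of the $N_K$ intervals forming $O_K$, at most two gaps are visited.

*Proof of Claim 2:* Otherwise $p$ crosses downwards the two intervals of $U_K$ that separate three consecutive gaps. These intervals cannot both lie in $U_{K-1}$, because the middle gap would then be a component of $\mathbb R\setminus U_{K-1}$ missing $S_K$. Hence $p$ crosses downwards the midpoint of an interval of $S_K$ while $\gamma_K=1$. This contradicts (b). □

By the two claims, the time spent outside $U_K$ is at most $\sigma+2N_K(\sigma/N_K)=3\sigma$.

Finally, suppose that the range of $p$ contains an interval of length $l\le1$. The part of this interval outside $U_K$ has measure at least $l-\sigma$. It has measure at most $9\sigma$, because $p$ is $3$-Lipschitz. Hence $l\le10\sigma=\eta$. Since $\eta<1$, the whole range has length at most $\eta$. ∎

## 4. An Amplification Principle for filtered equations

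Throughout the rest of the paper,
$$
d:=\tfrac1{100},\qquad R:=1.001.
$$
In the next result, exact solutions are translated by $sT=d/(2\mu)$, which is large when $\mu$ is small. A filtered solution with enough mass on the coordinates in (6) ends almost where it started, and that mass exceeds a larger threshold at the final time.

**Theorem 4.1 (Amplification Principle).** *Let $\mu>0$ and $s$ satisfy $[s-4\mu,s+4\mu]\subset[\frac1{100},\frac1{50}]$, and put $T:=d/(2\mu s)$. There is a $\mu$-wave $h$ on $[0,T]$, with $\|F_{h,s}\|\le C'/\mu$ for an absolute constant $C'$, such that the following holds for every admissible filter $P$ and every solution $y$ of $\dot y=PF_{h,s}(t,y)$ on $[0,T]$:*

- *(i) $\langle f_0,y(T)-y(0)\rangle\ge-\kappa sT-d$;*
- *(ii) if $V_{s-4\mu}(y(0))\ge1$, then $\|y(T)-y(0)\|\le d$ and $V_{s+4\mu}(y(T))\ge R$.*

*Proof.* Put $\eta:=10^{-4}\mu$. The assumptions give
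$$
\mu\le\tfrac1{800},\qquad\mu sT=\tfrac d2,\qquad\eta T\le\tfrac d{200},\qquad\eta\le10^{-4}d. \tag{14}
$$

**Construction of the wave.** A *test* is a quadruple $(a,b,u,v)$, where $1\le a\le b$ are integers, $u$ belongs to a fixed finite $\frac\mu2$-net of the unit sphere of $\mathcal H_{[1,b+1]}$, and $v$ belongs to a fixed finite $\frac1{10}$-net of the unit sphere of $\mathcal H_{[a,b]}$. There are finitely many tests for each $b$. Enumerate them as $(a_k,b_k,u_k,v_k)$ with $(b_k)_k$ nondecreasing.

Let $c_k\colon\mathcal H\to[0,\sqrt2]$ be the product of four factors. Each is a smooth monotone function of the quantity in the first column.

| Quantity | Factor for small values | Factor for large values |
|---|---|---|
| $\tau_{b_k}(x)$ | $0$ if $\le d$ | $1$ if $\ge2d$ |
| $\tau_{b_k+1}(x)$ | $\sqrt2$ if $\le4d$ | $1$ if $\ge5d$ |
| $\Vert x_{[a_k+1,b_k]}\Vert$ | $1$ if $\le0.8$ | $0$ if $\ge0.9$ |
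| $\langle v_k,x\rangle$ | $0$ if $\le0.5$ | $1$ if $\ge0.6$ |

The function $c_k$ is smooth with bounded first derivative, since the factors involving a norm are constant where that norm is small.

Take $S_k,\chi_k,\gamma_k$ from Lemma 3.2, applied with $T$, $\mu$ and the tolerance $\mu\eta$. Set
$$
A_k(t,x):=\gamma_k(t)\,\chi_k(\langle f_0,x\rangle)\,c_k(x),\qquad w_k:=f_0+\mu v_k.
$$
Parts (a) and (c) of $(\mathcal H^A)$ follow from Lemma 3.2. For part (b), fix $\bar x$. When $k$ is large, $\tau_{b_k}(\bar x)<d/2$, so $c_k$ vanishes on the ball of radius $d/2$ around $\bar x$. Let $h$ be the $\eta$-wave given by Lemma 3.1. It is a $\mu$-wave, and its field satisfies the stated bound.

**The averaged equation.** Fix $P$ and $y$, and let $z$ be given by Lemma 3.1. Define
$$
\rho_k(t):=A_k(t,z(t))^2\langle Qu_k,u_k\rangle,\qquad\rho:=\sum_k\rho_k,\qquad\omega:=\sum_k\rho_kv_k,\qquad p:=\langle f_0,z\rangle.
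$$
If $\rho_k(t)\ne0$, then $p(t)\in S_k$. Hence at most one term is nonzero at each time, and $\|\omega\|=\rho\le2$. Inequality (8) reads
$$
\|\dot z-(\rho-s)Pf_0-\mu P\omega\|\le\eta. \tag{15}
$$
Since $\omega\perp f_0$, (5) gives $|\langle f_0,P\omega\rangle|=|\langle Qf_0,\omega\rangle|\le\rho/10$. Therefore
$$
|\dot p-\kappa(\rho-s)|\le\frac{\mu\rho}{10}+\eta\le\frac\mu4. \tag{16}
$$
In particular, $|\dot p|\le3$ and $\dot p\ge-\kappa s-\eta$. Integrating the last inequality proves (i).

To prove (ii), write $x:=y(0)=z(0)$ and assume $V_{s-4\mu}(x)\ge1$. Let $T'\in\,]0,T]$ be the largest time such that
$$
\|z(t)-x\|\le d\qquad\text{on }[0,T']. \tag{17}
$$
For $0<r\le1$, set $N(r):=\max\{b\ge1:\tau_b(x)\ge r\}$. This integer is at least $j$, because $\tau_j(x)\ge1$. Define
$$
b_-:=\min\{b(s-4\mu),N(6d)\},\qquad b_+:=\min\{b(s+4\mu),N(3d)\}.
$$
Then $j\le b_-\le b_+$, and
$$
\|x_{[j,b]}\|\ge1-6d=0.94\qquad\text{for all }b\ge b_-. \tag{18}
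$$
Indeed, (18) follows from the assumption on $x$ if $b_-=b(s-4\mu)$. Otherwise it follows from $\tau_j(x)\ge1$ and $\tau_{b_-+1}(x)<6d$.

*Claim 1:* On $[0,T']$, the function $p$ satisfies the hypotheses of Lemma 3.2 for some $K$ with $b_K=b_+$.

*Proof of Claim 1:* If $\rho(t)=0$, then (16) gives $\dot p(t)\le-\kappa s+\mu/4\le-\mu$. This proves hypothesis (a).

Let $a$ be the largest index with $\|x_{[a,b_+]}\|\ge0.75$; it exists by (18). Choose $v$ in the corresponding net within $\frac1{10}$ of $x_{[a,b_+]}/\|x_{[a,b_+]}\|$. Choose $u$ in its net with $\langle Qu,u\rangle\ge q_{b_++1}-\mu$. Let $K$ be the index of the test $(a,b_+,u,v)$. By (17),
$$
\tau_{b_+}(z)\ge2d,\qquad\|z_{[a+1,b_+]}\|\le0.76,\qquad\langle v,z\rangle\ge0.9\cdot0.75-d>0.6.
$$
Thus the first, third and fourth factors of $c_K(z)$ equal $1$.

If $b_+=b(s+4\mu)$, then $q_{b_++1}>s+4\mu$ and $c_K(z)^2\ge1$. Otherwise $b_+=N(3d)$, so $\tau_{b_++1}(z)\le4d$ and $c_K(z)^2=2$, while $q_{b_++1}\ge q_{j+1}>\frac1{100}$. In both cases,
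$$
c_K(z)^2\langle Qu,u\rangle\ge\min\{s+3\mu,\ \tfrac1{50}-2\mu\}\ge s+2\mu.
$$
Whenever $\gamma_K(t)\chi_K(p(t))=1$, we thus have $\rho(t)\ge s+2\mu$, and (16) gives $\dot p(t)>0$. This proves hypothesis (b). □

*Claim 2:* We have $|p(t)-p(0)|\le\eta$ on $[0,T']$. Moreover, there is a set $B\subset[0,T']$ of measure at most $2\eta$ such that
$$
v_k\in\mathcal H_{[j,b_+]}\quad\text{and}\quad\langle v_k,x\rangle\ge0.49\qquad\text{whenever }t\in[0,T']\setminus B\text{ and }\rho_k(t)>0. \tag{19}
$$

*Proof of Claim 2:* By Claim 1 and Lemma 3.2, $|p(t)-p(0)|\le\mu\eta$. In addition, outside a set of times of measure at most $\mu\eta$, the point $p(t)$ lies in some $S_k$ with $b_k\le b_+$.

Let $S$ be the union of the $S_k$ with $b_k<b_-$. For such $k$ we have $\tau_{b_k+1}(z)\ge5d$, so $c_k(z)\le1$. Also $b_k+1\le b(s-4\mu)$, so $\langle Qu_k,u_k\rangle\le s-4\mu$. By (16), $\dot p\le-\mu$ whenever $p\in S$. Consequently,
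$$
\mu\,\operatorname{meas}\{t\le T':p(t)\in S\}\le-\int_0^{T'}\mathbf 1_S(p)\,\dot p\,dt=-\int_{p(0)}^{p(T')}\mathbf 1_S(r)\,dr\le\mu\eta.
$$
Hence, outside a set $B$ of measure at most $2\eta$, the inequality $\rho_k(t)>0$ implies $b_-\le b_k\le b_+$.

For such $t$ and $k$, all factors of $c_k(z(t))$ are positive. The fourth factor and (17) give $\langle v_k,x\rangle\ge0.49$. The third factor, (17) and (18) give
$$
\|x_{[a_k+1,b_k]}\|\le0.91<\|x_{[j,b_k]}\|.
$$
This forces $a_k\ge j$, and (19) follows. □

*Claim 3:* We have $T'=T$, and $\xi(t):=\int_0^t(\rho-s)$ satisfies $|\xi(t)|\le d/10$ on $[0,T]$.

*Proof of Claim 3:* Integrate the first inequality in (16). By Claim 2 and (14), for $t\le T'$,
$$
\kappa|\xi(t)|\le\eta+\frac\mu{10}\big(sT+|\xi(t)|\big)+\eta T\le0.06\,d+\frac\mu{10}|\xi(t)|.
$$
Thus $|\xi(t)|\le d/10$, and $\mu\int_0^t\rho=\mu st+\mu\xi(t)\le0.51\,d$. Now (15) gives
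$$
\|z(t)-x\|\le\frac d{10}+0.51\,d+\frac d{200}<d.
$$
By the maximality of $T'$, we conclude that $T'=T$. □

Claim 3 and (17) prove $\|y(T)-y(0)\|\le d$.

*Claim 4:* We have $V_{s+4\mu}(y(T))\ge R$.

*Proof of Claim 4:* Let $X:=x_{[j,b(s+4\mu)]}$, so that $\|X\|\ge1$. If $\|X\|\ge2$, then $V_{s+4\mu}(y(T))\ge2-d>R$. Assume therefore that $\|X\|<2$.

By (4), we have $|\langle QX,v\rangle|\le\|X\|/50\le0.04$ when $v=f_0$, and also when $v$ is a unit vector of $\mathcal H_{[j,b_+]}$. Hence $|\langle X,Pf_0\rangle|\le0.04$. By (19), $\langle X,P\omega\rangle\ge0.45\rho$ outside $B$. On $B$ we have $\langle X,P\omega\rangle\ge-2\rho\ge0.45\rho-5$. Claim 3 also gives $\mu\int_0^T\rho\ge0.49\,d$. Integrating (15) against $X$, we obtain
$$
\langle X,z(T)-x\rangle\ge-0.04\cdot\frac d{10}+0.45\cdot0.49\,d-10\mu\eta-2\cdot\frac d{200}\ge\frac d5.
$$
Therefore
$$
V_{s+4\mu}(y(T))\ge\frac{\langle X,z(T)\rangle}{\|X\|}\ge\|X\|+\frac d{10}\ge R.
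$$
This proves the claim and the theorem. ∎

## 5. Limits of the Galerkin-like method

### 5.1. Divergence under Lipschitz stability

We now concatenate infinitely many amplification steps, on scales that shrink to zero as a singular time is approached. Every filtered trajectory is amplified after that time, unless it passes through an exceptional hyperplane. We use a reflected construction before the singular time, whose exceptional hyperplane is disjoint from the first.

Write $\mathcal T:=\{1,\frac12,\frac14,\dots\}$.

**Theorem 5.1.** *Let $\mathcal H$ be an infinite-dimensional separable real Hilbert space and let $\varepsilon>0$. There is a bounded continuous map $F\colon[0,1]\times\mathcal H\to\mathcal H$, with $F(t,\cdot)$ smooth for every $t$, such that:*

- *(i) For every $(t_0,x_0)\in[0,1]\times\mathcal H$, the problem $\dot x=F(t,x)$, $x(t_0)=x_0$, has a unique solution, and it is defined on $[0,1]$. Any two solutions satisfy (3). Every solution satisfies $x(T)=x(0)$ for all $T\in\mathcal T$.*
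- *(ii) For every admissible filter $P$, every $T\in\mathcal T$ and every solution $y$ of $\dot y=PF(t,y)$ on $[0,T]$,*
$$
\langle f_0,y(T)-y(0)\rangle\ge T^2.
$$

*Proof.* Choose $\mu_0\in\,]0,\frac1{1600}]$ with $(1+\mu_0)/(1-\mu_0)\le1+\varepsilon$. Put $r_m:=R^{-m}$ for $m\ge0$, and for $m\ge1$ put
$$
\mu_m:=\frac{\mu_0}{m^2},\qquad\sigma_m:=\frac1{100}+8\sum_{i\ge m}\mu_i,\qquad s_m:=\sigma_m-4\mu_m.
$$
Then
$$
[s_m-4\mu_m,\,s_m+4\mu_m]=[\sigma_{m+1},\sigma_m]\subset[\tfrac1{100},\tfrac1{50}].
$$
Let $T_m$, $h_m$ and $F_m:=F_{h_m,s_m}$ be given by Theorem 4.1 for $(\mu_m,s_m)$. With constants depending on $\mu_0$, we have $T_m=O(m^2)$ and $\|F_m\|=O(m^2)$. The number
$$
L:=\sum_{m\ge1}r_ms_mT_m=\sum_{m\ge1}\frac{d\,r_m}{2\mu_m}
$$
is finite, and
$$
d\sum_{m\ge1}r_m\le\frac L{800}. \tag{20}
$$

Let $J_m:=[\frac1{m+1},\frac1m]$. Choose a smooth increasing bijection $\varphi_m\colon J_m\to[0,T_m]$ whose derivative is positive in the interior, vanishes at both endpoints, and is $O(m^4)$. Let $\zeta:=\sum_{i\ge1}2^{-i}f_i$. Define $G(0,\cdot):=0$ and
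$$
G(t,x):=r_m\,\dot\varphi_m(t)\,F_m\Big(\varphi_m(t),\frac{x-\zeta}{r_m}\Big)\qquad\text{for }t\in J_m.
$$
Extend $G$ to $[-1,2]$ by
$$
G(t,x):=G(-t,-x)\quad\text{for }t\in[-1,0],\qquad G(t,x):=2L\beta(t)f_0\quad\text{for }t\in[1,2],
$$
where $\beta$ is smooth, compactly supported in $]1,2[$, and has integral $1$.

On $J_m$ we have $\|G\|=O(m^6R^{-m})$, and $G$ vanishes at the endpoints of $J_m$. Hence $G$ is bounded and continuous, is smooth in $x$, and vanishes for $t\in\{-1,2\}$.

*Claim 1:* The field $G$ is $\mu_0$-rectified by a map $\Lambda$ such that $\Lambda(t,x)-x$ is bounded and $\Lambda(-1,x)=\Lambda(2,x)=x-Lf_0$.

*Proof of Claim 1:* Put $\Lambda(0,x):=x$ and, for $t\in J_m$,
$$
\Lambda(t,x):=x-r_mh_m\Big(\varphi_m(t),\frac{x-\zeta}{r_m}\Big)+\Big(r_ms_m\varphi_m(t)+\sum_{i>m}r_is_iT_i\Big)f_0.
$$
These formulas agree at common endpoints. They tend to $x$ uniformly as $t\to0$, and they give $\Lambda(1,x)=x+Lf_0$. Set
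$$
\Lambda(t,x):=-\Lambda(-t,-x)\quad\text{on }[-1,0],\qquad\Lambda(t,x):=x+\Big(L-2L\int_1^t\beta\Big)f_0\quad\text{on }[1,2].
$$
Each $\Lambda(t,\cdot)-I$ is $\mu_0$-Lipschitz. By (7), the identity $\partial_t\Lambda+D\Lambda\,G=0$ holds outside the countable closed set of times $\{0\}\cup\{\pm1/m:m\ge1\}$. □

Fix an admissible filter $P$, with $\kappa$ and $j$ as in (5) and (6).

*Claim 2:* Every solution of $\dot y=PG(t,y)$ on $[0,1]$ satisfies
$$
\langle f_0,y(1)-y(0)\rangle\ge-\kappa L-\frac L{800}.
$$
If $\langle f_j,y(0)\rangle\ne2^{-j}$, then $\|y(1)-y(0)\|\le L/800$.

*Proof of Claim 2:* The curve $Y_m:=(y\circ\varphi_m^{-1}-\zeta)/r_m$ solves $\dot Y_m=PF_m(t,Y_m)$ on $]0,T_m[$, and hence on $[0,T_m]$ by continuity. Apply Theorem 4.1(i), multiply by $r_m$ and sum over $m$. Together with (20), this gives the first assertion.

Now suppose that $\langle f_j,y(0)-\zeta\rangle\ne0$, and consider the inequality
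$$
V_{\sigma_{m+1}}\Big(y\big(\tfrac1{m+1}\big)-\zeta\Big)\ge r_m. \tag{21}
$$
It holds for all large $m$, because $V_s(x)\ge|\langle f_j,x\rangle|$, the curve $y$ is continuous, and $r_m\to0$. Whenever (21) holds, Theorem 4.1(ii) applies to $Y_m$ and yields
$$
V_{\sigma_m}\Big(y\big(\tfrac1m\big)-\zeta\Big)\ge Rr_m=r_{m-1},\qquad\Big\|y\big(\tfrac1m\big)-y\big(\tfrac1{m+1}\big)\Big\|\le d\,r_m.
$$
By downward induction, (21) holds for every $m\ge1$. Summing the displacement bounds and using (20) proves the second assertion. □

*Claim 3:* Every solution of $\dot y=PG(t,y)$ on $[-1,2]$ satisfies $\langle f_0,y(2)-y(-1)\rangle\ge L/2$.

*Proof of Claim 3:* The curve $\tilde y(t):=-y(-t)$ solves the same equation on $[0,1]$, and $\tilde y(1)-\tilde y(0)=y(0)-y(-1)$. Since $\tilde y(0)=-y(0)$, the numbers $\langle f_j,y(0)\rangle$ and $\langle f_j,\tilde y(0)\rangle$ cannot both equal $2^{-j}$. Thus the second assertion of Claim 2 applies to one of the two curves, and the first applies to the other. It follows that
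$$
\langle f_0,y(1)-y(-1)\rangle\ge-\kappa L-\frac L{400}.
$$
Finally, $\langle f_0,y(2)-y(1)\rangle=2\kappa L$, and $\kappa-\frac1{400}\ge\frac12$. □

To finish, we place scaled copies of $G$ on the dyadic intervals. For $i\ge0$, let $\pi_i$ be the increasing affine bijection from $[2^{-i-1},2^{-i}]$ onto $[-1,2]$, and let $\alpha_i:=2\cdot4^{-i}/L$. Define $F(0,\cdot):=0$ and
$$
F(t,x):=\alpha_i\,\dot\pi_i\;G\big(\pi_i(t),x/\alpha_i\big)\qquad\text{for }t\in[2^{-i-1},2^{-i}].
$$
On this interval, $F$ is $O(2^{-i})$ and vanishes at both endpoints. Hence $F$ is bounded, continuous, and smooth in $x$.

By Claim 1, $F$ is $\mu_0$-rectified by the map
$$
(t,x)\mapsto\alpha_i\big(\Lambda(\pi_i(t),x/\alpha_i)+Lf_0\big),
$$
extended by the identity at $t=0$. This map equals the identity at every time in $\mathcal T$. Lemma 2.1 now proves (i).

By Claim 3, every solution of $\dot y=PF(t,y)$ on $[2^{-i-1},2^{-i}]$ satisfies
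$$
\langle f_0,y(2^{-i})-y(2^{-i-1})\rangle\ge\alpha_iL/2=4^{-i}.
$$
Summing over all $i$ with $2^{-i}\le T$ proves (ii). ∎

**Corollary 5.1.** *Let $F$ be as in Theorem 5.1. Take any orthonormal basis of $\mathcal H$, any $x_0\in\mathcal H$ and any $T\in\,]0,1]$. Let $x$ solve (1), and let $x_n$ be any solutions of (2) on $[0,T]$. Then, for every $t\in\mathcal T\cap[0,T]$,*
$$
\liminf_{n\to\infty}\langle f_0,x_n(t)-x(t)\rangle=\liminf_{n\to\infty}\langle f_0,P_nx_n(t)-x(t)\rangle\ge t^2. \tag{22}
$$
*In particular, no subsequence of $(x_n)_n$ or $(P_nx_n)_n$ converges weakly to $x$ at every time of $[0,T]$. Moreover, no subsequence of $(P_nx_n)_n$ is relatively compact at every time of $[0,T]$.*

*Proof.* For large $n$, the projection $P_n$ is admissible, and $y_n:=P_nx_n$ solves $\dot y_n=P_nF(t,y_n)$ with $y_n(0)=P_nx_0$. Since $P_nx_0\to x_0=x(t)$, Theorem 5.1(ii) gives the inequality in (22). The equality holds because $(x_n(t))_n$ is bounded and $P_nf_0\to f_0$.

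Suppose that a subsequence of $(y_n)_n$ is relatively compact at every time. The $y_n$ are equi-Lipschitz, so the Arzelà–Ascoli theorem gives a further subsequence that converges uniformly. By dominated convergence in
$$
y_n(t)=P_nx_0+\int_0^tP_nF(t',y_n(t'))\,dt',
$$
its limit solves (1). The limit is therefore $x$, which contradicts (22). ∎

**Remark 5.1.** Theorem 5.1(ii) concerns a single operator. It therefore also applies to non-nested subspaces, to subspaces chosen in terms of $x_0$, and to smoothing operators such as $(I+\delta A)^{-1}$, where $A\ge0$ is self-adjoint with compact resolvent and $\delta>0$ is small. Since $F(0,\cdot)=F(1,\cdot)=0$, the field also extends continuously and $1$-periodically in time. All exact solutions are then periodic, while every solution of an admissibly filtered equation on $[0,\infty[$ is unbounded.

**Remark 5.2.** The field is nonautonomous, and we do not claim that it is uniformly continuous in the state. Identity (9) uses the symmetry of $P$, so oblique projections are not covered.

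### 5.2. Convergence under monotonicity assumptions

The last result shows that Theorem 5.1 is false for $\varepsilon=0$. It also shows that no such example can be one-sided Lipschitz for an equivalent inner product. The case $E=I$ is a single-valued instance of the convergence in the proof of [13, Theorem 4.4]. We give a direct argument that covers both cases.

**Proposition 5.1.** *Let $F\colon[0,1]\times\mathcal H\to\mathcal H$ be bounded and continuous, and assume that a solution on $[0,1]$ passes through every point of $[0,1]\times\mathcal H$. Let $E$ be a bounded, self-adjoint, coercive operator, and write $\|x\|_E^2:=\langle Ex,x\rangle$. Suppose that, for some $k\ge0$, any two solutions satisfy*
$$
\|x(t)-\tilde x(t)\|_E\le e^{k(t-t')}\|x(t')-\tilde x(t')\|_E\qquad\text{for }t'\le t.
$$
*Then there is an orthonormal basis for which, for every $x_0$, the solutions of (2) converge uniformly to the solution of (1). If $E=I$, every orthonormal basis has this property.*

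*Proof.* Differentiating the hypothesis at $t=t'$ gives
$$
\langle E(v-v'),F(t,v)-F(t,v')\rangle\le k\|v-v'\|_E^2\qquad\text{for all }v,v'\in\mathcal H,\ t\in[0,1[. \tag{23}
$$
The Weyl–von Neumann theorem states that a self-adjoint operator on a separable Hilbert space is a compact perturbation of an operator that is diagonal in some orthonormal basis; see [10, Chapter X, §2], whose proof also applies over the reals. For such a basis associated with $E$,
$$
\delta_n:=\|P_nE-EP_n\|\to0.
$$
If $E=I$, then $\delta_n=0$ for every basis.

Let $x$ solve (1) and let $x_n$ solve (2). Put $y_n:=P_nx_n$ and $w_n:=y_n-P_nx$. Since the range of $x$ is compact, $\delta_n':=\max_t\|x(t)-P_nx(t)\|\to0$. All these curves are uniformly bounded. Using $P_nw_n=w_n$ and (23), we obtain
$$
\begin{aligned}
\tfrac12\tfrac d{dt}\|w_n\|_E^2&=\langle P_nEw_n,F(t,y_n)-F(t,x)\rangle\\
&=\langle E(y_n-x),F(t,y_n)-F(t,x)\rangle+O(\delta_n+\delta_n')\\
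&\le k\|w_n\|_E^2+O(\delta_n+\delta_n').
\end{aligned}
$$
Since $w_n(0)=0$, Gronwall's inequality gives $y_n\to x$ uniformly. Dominated convergence in the integral form of (2) then gives $x_n\to x$ uniformly. ∎
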